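# Inverse Optimal Control Beyond Quadratic Costs for Linear Systems with Poisson Jumps: Undecidability and Uncomputable Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalman's inverse problem asks whether a given feedback is optimal, and for which cost. For linear systems with Brownian noise and Poisson jumps, its restriction to quadratic costs is a linear matrix inequality. We study running costs $q(x)+r(u)$, where $q$ and $r\not\equiv0$ are nonnegative, locally bounded, and vanish to some order greater than one at the origin. Quadratic costs suffice if the control does not enter the noise, $r$ is a positive definite quadratic form, and $q$ is $C^1$ with quadratic bounds. If the control enters the jumps and singular jump maps are allowed, the problem is undecidable, even with one input and known rational coefficients. Indeed, the values of a single jump intensity at which a fixed gain is optimal can form any prescribed recursively enumerable set of positive integers. We also construct one such system whose linear expert is optimal for a strongly convex cost with Lipschitz gradient, although no equivalent cost is computable.

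## 1 Introduction

Inverse optimal control (IOC) explains an observed policy by a cost that it minimizes. Kalman [10] characterized the optimal gains of deterministic single-input linear systems by a frequency inequality, and Moylan and Anderson [12] treated nonlinear systems with general state costs. For quadratic costs, the problem is a linear matrix inequality (LMI) [3]. Do [6] constructed inverse optimal stabilizers for nonlinear systems with jumps. Pauwels *et al.* [15] developed a general method for deterministic problems that searches over polynomial costs by conic optimization.

Inverse reinforcement learning (IRL) [13] pursues the same goal from data. Sun and Jia [18] proposed a model-free iteration for stochastic linear quadratic problems, and Nguyen and Dao [14] gave a convex data-driven formulation in discrete time. Du *et al.* [7], our starting point, proposed two model-free iterations for linear systems with Poisson jumps. These three works search among quadratic costs, which depend on the jumps only through second moments. This leaves two questions. Does the restriction to quadratic costs exclude linear experts that are in fact optimal? If so, can an algorithm recognize those experts and recover their costs?

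We answer both questions within the model of [7]. Throughout, costs have the form $q(x)+r(u)$ and satisfy the conditions of Definition 2.1. The contributions are the following.

1) **Uncontrolled noise.** Suppose that the control enters only the drift. A stabilizer that is optimal for a positive definite quadratic control penalty and a $C^1$ state cost with quadratic bounds is also optimal for a quadratic cost (Theorem 2.1). With controlled jumps, this fails in dimension three (Section 5).

2) **Undecidability.** For single-input systems with finitely many controlled jump types, no algorithm decides whether a given stabilizer is optimal (Theorem 4.1 and Corollary 4.1). This remains true for convex polynomial costs, and for squared smooth norms with control penalty $u^2$. For convex state costs homogeneous of degree two and quadratic control penalties, it is also undecidable whether the gain can be imitated to arbitrary accuracy (Theorem 4.2).

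3) **Uncomputable costs.** Knowing that the expert is optimal does not remove the obstruction. There is one rational system with an optimal linear expert for which no algorithm approximates, to prescribed accuracy, the set of equivalent state costs for a given control penalty (Theorem 4.3).

The systems in 2) and 3) have singular jump maps, which reset part of the state. The model of [7] permits such maps, and singular closed-loop jumps also occur in ordinary linear quadratic problems [5].

Many forward control problems are known to be undecidable [2], but we know of no such result for Kalman's inverse problem. The use of Hilbert's tenth problem for differential equations goes back to Adler [1] and to Denef and Lipshitz [4]. The latter obtained undecidability and uncomputable power series solutions for linear partial differential equations, and Section 4 adapts their device to Fourier series. The main new step is to force arbitrary systems of such equations on an unknown, merely measurable cost, using only the optimality of one linear feedback.

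Section 2 states the problem and treats uncontrolled noise. Section 3 encodes differential equations by jumps, and Section 4 derives the impossibility theorems. Section 5 gives an explicit example, and Section 6 concludes.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\mathrm i$ for the imaginary unit, $\mathbb N=\{0,1,\dots\}$ and $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Fourier coefficients on $\mathbb T^d$ are denoted by $\hat\varphi(k)$. The operator $\mathsf D_a=-\mathrm i\,\partial/\partial\theta_a$ multiplies $\hat\varphi(k)$ by $k_a$. A set is *recursively enumerable* (r.e.) if an algorithm lists its elements.

## 2 Preliminaries and Problem Formulation

As in [7], consider

$$
dX=(AX+Bu)\,ds+(CX+Du)\,dW+\int_{\mathcal E}[E(e)X(s-)+F(e)u]\,\widetilde N(ds,de),\qquad X(0)=x. \tag{1}
$$

Here $X\in\mathbb R^n$, $u\in\mathbb R^m$, and $W$ is a scalar Brownian motion. The compensated Poisson measure $\widetilde N$ is independent of $W$ and has finite intensity measure $\lambda$, and $E,F\in L^2(\lambda)$. A control is *admissible* if it is predictable for the filtration of the noise and $\mathbb E\int_0^\infty(|X|^2+|u|^2)\,ds<\infty$.

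A gain $K$ is a *stabilizer* if $\mathbb E|X(s)|^2\to0$ under $u=KX(s-)$ for every $x$. Put $A_K=A+BK$, $C_K=C+DK$, $E_K=E+FK$ and

$$
\mathcal L_K(P)=A_K^\top P+PA_K+C_K^\top PC_K+\int E_K^\top PE_K\,d\lambda .
$$

For a stabilizer $K$ and $\Xi>0$, the equation $\mathcal L_K(P)=-\Xi$ has a unique symmetric solution, and this solution is positive definite [7, Lemma 2.1].

**Definition 2.1.** A *cost pair* consists of locally bounded Borel functions $q:\mathbb R^n\to[0,\infty)$ and $r:\mathbb R^m\to[0,\infty)$ such that
$$q(x)+r(u)\le C_0(|x|+|u|)^{1+\gamma}$$
near the origin, for some $C_0$ and $\gamma\in(0,1]$. The pair *rationalizes* $K$ if $r\not\equiv0$ and, for every $x$, the feedback $u=KX(s-)$ attains a finite minimum of

$$
\mathcal J(x;u)=\mathbb E\int_0^\infty[q(X)+r(u)]\,ds \tag{2}
$$

over all admissible controls.

If $K$ is an expert's optimal gain, the rationalizing pairs are its equivalent costs. Cross terms are excluded, as in [7], since $|u-Kx|^2$ would explain every stabilizer.

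**Definition 2.2.** A *norm cost* is an even function $q$, homogeneous of degree two and $C^\infty$ away from the origin, whose Hessian there is uniformly positive definite.

A norm cost is the square of a smooth norm. It is strongly convex and has a globally Lipschitz gradient. It is quadratic exactly when it is twice differentiable at the origin.

**Problem (IOC).** Given system (1) and a stabilizer $K$, decide whether some cost pair rationalizes $K$, and if so find one.

For a given $R>0$, the quadratic version of this problem is the LMI

$$
\mathcal L_K(P)+K^\top RK<0,\qquad RK+B^\top P+D^\top PC_K+\int F^\top PE_K\,d\lambda=0. \tag{3}
$$

If $P$ solves (3), put $N=-\mathcal L_K(P)-K^\top RK$. Then $P>0$, and Itô's formula gives, for the pair $(x^\top Nx,u^\top Ru)$ and $v=u-KX(s-)$,

$$
\mathcal J(x;u)=x^\top Px+\mathbb E\int_0^\infty v^\top\Big(R+D^\top PD+\int F^\top PF\,d\lambda\Big)v\,ds .
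$$

Hence this pair rationalizes $K$. The next theorem shows that (3) also covers nonquadratic state costs when the noise is uncontrolled. Its last step uses the storage function idea of Willems [20].

**Theorem 2.1 (Uncontrolled noise).** Let $D=0$, $F=0$ and $R>0$, and let $K$ be a stabilizer. Suppose that $(q,u^\top Ru)$ rationalizes $K$, where $q\in C^1$, $q(x)\ge c|x|^2$ and $|\nabla q(x)|\le c'|x|$ for some $c,c'>0$. Then (3) has a solution with $N\ge cI$.

*Proof.* Write $u=KX(s-)+v$. Itô's formula for $x^\top P_0x$, where $\mathcal L_K(P_0)=-I$, and Young's inequality give
$$\mathbb E\int_0^\infty|X|^2ds\le C_1\Big(|x|^2+\mathbb E\int_0^\infty|v|^2ds\Big).$$
Thus admissible controls correspond exactly to square-integrable predictable $v$. For $v=0$, write $X(s)=\Psi(s)x$. Then $\mathbb E\int_0^\infty\|\Psi\|^2ds<\infty$.

*Step 1.* Let $g\in C^1$ satisfy $g(0)=0$ and $|\nabla g|\le C_2|x|$, and put $V_g(x)=\mathbb E\int_0^\infty g(\Psi(s)x)\,ds$. We claim that

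$$
\mathbb E\int_0^\infty g(X)\,ds=V_g(x)+\mathbb E\int_0^\infty\nabla V_g(X)^\top Bv\,ds. \tag{4}
$$

If $g\in C_c^\infty(\mathbb R^n\setminus\{0\})$, then $V_g$ is $C^2$ with bounded Hessian. By the Markov property, the closed-loop generator maps $V_g$ to $-g$. Apply Itô's formula on $[0,T]$ and let $T\to\infty$ along a sequence with $\mathbb E|X(T)|^2\to0$. This gives (4).

For general $g$, cutoff and mollification produce $g_i\in C_c^\infty(\mathbb R^n\setminus\{0\})$ with $\nabla g_i\to\nabla g$ pointwise and $|\nabla g_i|\le C_3|x|$. Since $\nabla V_g(x)=\mathbb E\int\Psi^\top\nabla g(\Psi x)\,ds$, dominated convergence proves (4).

*Step 2.* Take $g=q+x^\top K^\top RKx$ and $\Gamma(x)=B^\top\nabla V_g(x)+2RKx$. By (4),
$$\mathcal J(x;u)=V_g(x)+\mathbb E\int_0^\infty[v^\top\Gamma(X)+v^\top Rv]\,ds.$$
Replace $v$ by $\varepsilon v$ and let $\varepsilon\to0$ from both sides. Optimality yields $\mathbb E\int v^\top\Gamma(\Psi x)\,ds=0$ for every $v$. Hence $\Gamma(\Psi(s)x)=0$ almost everywhere, and right continuity at $s=0$ gives $\Gamma\equiv0$.

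*Step 3.* It follows that

$$
\mathcal I(x,v):=\mathbb E\int_0^\infty[c|X|^2+X^\top K^\top RKX+2v^\top RKX]\,ds\le V_g(x).
$$

Let $\mathcal S(x)=\sup_v\mathcal I(x,v)$, so that $0\le\mathcal S\le V_g$. Since $\mathcal I$ is a quadratic form in $(x,v)$, taking suprema in its parallelogram identity gives the parallelogram identity for $\mathcal S$. Being locally bounded, $\mathcal S$ is therefore a quadratic form $x^\top Px$.

The form $\mathcal S-\mathcal I$ is nonnegative. Consequently, if $v_i$ is $\varepsilon$-optimal at the $i$th unit vector, then $\sum x_iv_i$ is $n\varepsilon|x|^2$-optimal at $x$. Use a constant $v$ on $[0,h]$, followed by this control restarted from $X(h)$. Let $\varepsilon\to0$, divide by $h$, and let $h\to0$. We obtain

$$
x^\top[\mathcal L_K(P)+cI+K^\top RK]x+2v^\top(B^\top P+RK)x\le0
$$

for all $x$ and $v$. Thus $B^\top P+RK=0$ and $N\ge cI$. ∎

First-order sentences over the real field are decidable [19]. Hence, for rational data with finitely many marks and $D=F=0$, one can decide whether $(q,u^\top Ru)$ rationalizes $K$ for some norm cost $q$.

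## 3 Encoding Differential Equations by Controlled Jumps

From now on $m=1$. We first isolate a class of systems for which optimality is a pointwise inequality. We then make this inequality express a prescribed system of differential equations.

### 3.1 Two-Jump Systems

Take finitely many marks $e$ with intensities $\lambda_e>0$, and put $\Lambda=\sum\lambda_e$. Let a subspace $Z\subset\mathbb R^n$, matrices $M_e$, vectors $f_e$ and a gain $K$ satisfy

$$
M_e\mathbb R^n\subset Z,\qquad f_e\in Z,\qquad M_eZ=0,\qquad KZ=0. \tag{5}
$$

In (1), set
$$E(e)=M_e-I-f_eK,\quad F(e)=f_e,\quad A=\sum\lambda_eE(e),\quad B=\sum\lambda_eF(e),\quad C=0,\quad D=0.$$
The state is then constant between jumps, and mark $e$ sends $x$ to $M_ex+f_e(u-Kx)$. Under $K$, the state is zero after two jumps, so $K$ is a stabilizer. We call these data a *two-jump system*. It is *rational* if $M_e$, $f_e$, $K$ and $\lambda_e$ are rational.

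For a cost pair, put $Q=q/\Lambda$ and
$$H(x,v)=r(Kx+v)+\sum_e\lambda_eQ(M_ex+vf_e).$$

**Lemma 3.1.** The feedback $K$ minimizes (2) from every initial state if and only if

$$
H(x,v)\ge H(x,0)\qquad(x\in\mathbb R^n,\ v\in\mathbb R). \tag{6}
$$

*Proof.* Let $\tau_1<\tau_2$ be the first two jump times. The waiting time $\tau_2-\tau_1$ is independent of the past and has mean $1/\Lambda$. Nonnegativity of the costs and the compensation formula give

$$
\mathcal J(x;u)\ge\mathbb E\int_0^{\tau_1}[q(x)+r(u)]\,ds+\mathbb E\,Q(X(\tau_1))
=\mathbb E\int_0^{\tau_1}[q(x)+H(x,u-Kx)]\,ds .
$$

Equality holds if $u=0$ after $\tau_1$, because then $X(\tau_2)=0$. In particular, the admissible control equal to $Kx+v$ up to $\tau_1$ and to zero afterwards costs $[q(x)+H(x,v)]/\Lambda$. The case $v=0$ is the feedback $K$. Both implications follow. ∎

The proof also shows that, for convex $q$ and $r=Ru^2$ with $R>0$, the optimal feedback is $u^*(x)=Kx+\arg\min_vH(x,v)$.

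### 3.2 The Construction

**Definition 3.1.** A *torus system* has unknowns $\varphi_1,\dots,\varphi_l:\mathbb T^d\to\mathbb C$. It consists of the equation $\varphi_1=1$ and finitely many equations of the forms

$$
\sum_e\mu_e\Big(c_{e0}+\sum_{a=1}^dc_{ea}\mathsf D_a\Big)\varphi_{j_e}=0, \tag{7}
$$

$$
\varphi_{j'}=e^{\mathrm i\theta_a}\varphi_j. \tag{8}
$$

The sums are finite, $c_e\in\mathbb Q^{d+1}$, and the *weights* $\mu_e$ are positive. A *solution* consists of continuous functions, with (7) understood on Fourier coefficients.

Fix a torus system. Let $Y=\mathbb C^{d+1}\times\mathbb C^{d+1}\cong\mathbb R^{4d+4}$, with points $\xi=(w,z)$ whose complex coordinates are indexed by $0,\dots,d$. Let $\mathbf 1\in Y$ have all complex coordinates equal to one. Below, $b$ ranges over the standard real basis of $Y$.

The marks will be partitioned into groups called *tests*, one of which is denoted by $t_*$. The state is
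$$x=(y_0,\dots,y_l,(\xi_t)_t),$$
where every block lies in $Y$ and there is one block $\xi_t$ for each test. Let $Z$ be the subspace on which all $\xi_t$ vanish, and let $\iota_j$ embed $Y$ as the block $y_j$.

A mark $e$ in test $t$ is specified by a triple $(j_e,T_e,\zeta_e)$, where $T_e$ is a real-linear map of $Y$ and $\zeta_e\in Y$. We set

$$
M_ex=\iota_{j_e}T_e\xi_t,\qquad f_e=\iota_{j_e}\zeta_e,\qquad Kx=\operatorname{Re}w_0(\xi_{t_*}).
$$

Then (5) holds.

Write $Q_j=Q\circ\iota_j$ and $V_j=Q_j-Q_0$. Put $\omega=(3+4\mathrm i)/5$. Let $\rho_a$ multiply $w_a$ by $\omega$, let $\Omega_a$ multiply both $w_a$ and $z_a$ by $\omega$, and let $\epsilon_a$ change the sign of $w_a$. Let $\xi[w_a]$ and $\xi[z_a]$ denote $\xi$ with $w_0$ replaced by $w_a$ and by $z_a$, respectively.

The tests will force the following identities:

$$
Q_j\circ\Omega_a=Q_j,\quad Q_j\circ\epsilon_a=Q_j,\quad Q_0\circ\rho_a=Q_0\qquad(0\le j\le l,\ 0\le a\le d), \tag{9}
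$$

$$
V_1(\bar\xi)=V_1(\xi),\quad V_1\circ\rho_a=V_1\ \ (a\ge1),\quad V_1\circ\rho_0+V_1\circ\rho_0^{-1}+\tfrac{14}{25}V_1=0, \tag{10}
$$

$$
V_j(\xi[w_a])=V_{j'}(\xi[z_a])\qquad\text{for each equation (8)}. \tag{11}
$$

Each identity has the form $\sum_e\alpha_e\,Q_{j_e}\circ T_e=0$ with rational $\alpha_e$ and $T_e$. There are four kinds of test.

- **(T1)** For each $j$ and $b$, a test with the marks $(j,I,b)$ and $(j,I,-b)$.
- **(T2)** For each identity and each $b$, a test with the marks $(j_e,T_e,\alpha_eT_eb)$.
- **(T3)** For each equation (7), a test with the marks $(j_e,\Pi,(\mathrm ic_e,0))$, where $\Pi(w,z)=(\operatorname{Re}w_0,\dots,\operatorname{Re}w_0,z)$.
- **(T4)** The test $t_*$, with the marks $(1,T_*,-\mathbf 1)$ and $(0,T_*,\mathbf 1)$, where $T_*\xi=(\operatorname{Re}w_0)\mathbf 1$.

The marks in (T3) have intensities $\mu_e$. All others have intensity one. The data $M_e,f_e,K$ are rational, computable from the equations, and independent of the weights.

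### 3.3 From a Cost to a Solution

The following proposition assumes neither continuity nor convexity of the cost.

**Proposition 3.1.** Let a cost pair satisfy (6). Then $r$ and all $Q_j$ are locally Lipschitz, every identity tested in (T2) holds, and

$$
r(\sigma)=V_1(\sigma\mathbf 1)\qquad(\sigma\in\mathbb R). \tag{12}
$$

Suppose that $r(\sigma)>0$. For $\Theta=(\theta_0,\theta)\in\mathbb R^{d+1}$, put
$$U_j(\Theta)=Q_j(\sigma e^{\mathrm i\theta_0/2},\dots,\sigma e^{\mathrm i\theta_d/2},\sigma,\dots,\sigma).$$
Then the torus system has the solution

$$
\varphi_j(\theta)=\frac1{\pi r(\sigma)}\int_0^{2\pi}U_j(\theta_0,\theta)e^{-\mathrm i\theta_0}\,d\theta_0. \tag{13}
$$

*Proof.* Apply (6) to a state whose only nonzero block is $\xi_t=\xi$. A mark outside $t$ contributes $\lambda_eQ(vf_e)=O(|v|^{1+\gamma})$. If $t\ne t_*$, the control penalty contributes $r(v)=O(|v|^{1+\gamma})$. Hence, for $t\ne t_*$,

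$$
\sum_{e\in t}\lambda_e\big[Q_{j_e}(T_e\xi+v\zeta_e)-Q_{j_e}(T_e\xi)\big]\ge-C_1|v|^{1+\gamma}\qquad(\xi\in Y,\ |v|\le1). \tag{14}
$$

For $t=t_*$, the same holds with $r(\sigma+v)-r(\sigma)$ added on the left, where $\sigma=\operatorname{Re}w_0$.

*Step 1: regularity.* Put $\Delta(v)=[Q_j(\xi+vb)-Q_j(\xi)]/|v|$. Inequality (14) for (T1), at the point $\xi+vb$, gives
$$\Delta(v)\le\Delta(2v)+C_1|v|^\gamma\qquad(0<|v|\le1).$$
Double $v$ until its modulus lies in $(1,2]$. The errors form a bounded geometric sum, and $Q_j$ is locally bounded. Thus $\Delta(v)$ is bounded above, locally uniformly in $\xi$. Exchanging the endpoints gives a lower bound. So $Q_j$ is locally Lipschitz.

Test (T4) now gives $r(\sigma+v)-r(\sigma)\ge-C_2|v|$ locally uniformly in $\sigma$. Exchanging the endpoints shows that $r$ is locally Lipschitz too.

*Step 2: the identities.* By Rademacher's theorem, the finitely many functions $Q_{j_e}\circ T_e$ are all differentiable at almost every $\xi$. At such a point, (14) for (T2), with both signs of $v$, yields
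$$\partial_b\sum_e\alpha_e\,Q_{j_e}\circ T_e=0.$$
The sum is locally Lipschitz and vanishes at the origin, so it vanishes identically. The same argument in the variable $\sigma$, applied to (T4), proves (12).

*Step 3: passage to the torus.* Fix $\sigma$ with $r(\sigma)>0$, so that $\sigma\neq0$. The number $\omega$ is not an algebraic integer, so its powers are dense in the unit circle. By (9) and continuity, $U_j$ is a Lipschitz function on $\mathbb T^{d+1}$ and

$$
Q_j(\sigma e^{\mathrm i\phi},\sigma e^{\mathrm i\psi})=U_j(2\phi-2\psi)\qquad(\phi,\psi\in\mathbb R^{d+1}), \tag{15}
$$

with exponentials taken coordinatewise.

The map $\rho_a$ shifts $\theta_a$ by $\beta$, where $e^{\mathrm i\beta}=\omega^2$. Here $\beta/\pi$ is irrational and $2\cos\beta=-14/25$. Therefore $U_0$ is constant. By (10), $U_1-U_0$ is an even function of $\theta_0$ alone, and its frequencies $k$ satisfy $\cos k\beta=\cos\beta$. This forces $k=\pm1$. With (12), we get
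$$U_1-U_0=r(\sigma)\cos\theta_0,$$
and hence $\varphi_1=1$.

*Step 4: the equations.* By (15), identity (11) reads
$$U_j(\theta_0+\theta_a,\theta)=U_{j'}(\theta_0,\theta).$$
Substitution in (13) gives (8).

For (7), take $\xi=(\sigma,\dots,\sigma,\sigma e^{-\mathrm i\Theta/2})$, which is fixed by $\Pi$. Since $\sigma+\mathrm ivc_{ea}=\sigma e^{\mathrm ivc_{ea}/\sigma}+O(v^2)$, Step 1 and (15) give
$$Q_j\big(\xi+v(\mathrm ic_e,0)\big)=U_j(\Theta+2vc_e/\sigma)+O(v^2).$$
Thus (14) for (T3) implies $\sum_e\mu_e\,c_e\cdot\nabla U_{j_e}=0$ almost everywhere on $\mathbb T^{d+1}$. The Fourier coefficients of this equation at the frequencies $(1,k)$ give (7). ∎

### 3.4 From a Solution to a Convex Cost

The converse produces costs of a very regular kind.

**Proposition 3.2.**

1) If the torus system has a $C^\infty$ solution, then $(q,u^2)$ rationalizes $K$ for some norm cost $q$.

2) If it has a solution in trigonometric polynomials, then $(q,u^p)$ rationalizes $K$ for some even $p$ and some convex, positive definite, homogeneous polynomial $q$ of degree $p$.

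*Proof.* *Step 1: a radial factor.* Let $\eta_0=|w_0|^2$, and let $\eta_1,\dots,\eta_{2d+1}$ be the squared moduli of the other complex coordinates. We need a function $\Phi$ of these numbers with three properties:

- $\Phi$ is homogeneous of degree $p$ in $\xi$;
- $\Phi(\mathbf 1)=1$;
- substituting $\eta_i$ for $\eta_0$ gives the same value for every $i\ge1$.

In case 1), take $p=2$. Fix $\chi_1\in C_c^\infty((1/2,2))$ with $\chi_1(1)=1$, and $\chi_2\in C_c^\infty((0,\infty))$ equal to one on $[1/2,2]$. Let $\bar\eta$ be the mean of $\eta_1,\dots,\eta_{2d+1}$, and put
$$\Phi=\bar\eta\,\chi_2(\eta_0/\bar\eta)\prod_{i\ge1}\chi_1(\eta_i/\bar\eta),$$
with $\Phi=0$ when $\bar\eta=0$. All moduli are comparable on the support of $\Phi$.

In case 2), let the integer $\kappa\ge1$ bound every $|k_a|$ among the frequencies of the solution. Put
$$\Phi=\Big(\prod_{i\ge1}\eta_i\Big)^{\kappa}\Big[\prod_{i\ge1}\eta_i-\prod_{i\ge1}(\eta_i-\eta_0)\Big],\qquad p=2(2d+1)(\kappa+1).$$
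Both choices have the three properties.

*Step 2: the cost.* Where all complex coordinates are nonzero, set $\theta_a=2\arg(w_a\bar z_a)$ and
$$h_j(\xi)=\Phi(\xi)\operatorname{Re}\big(e^{\mathrm i\theta_0}\varphi_j(\theta)\big).$$
In case 1), $h_j$ extends by zero to an even function that is smooth on $Y\setminus\{0\}$. In case 2), it is a polynomial, because
$$e^{\mathrm i\theta_a}=\frac{(w_a\bar z_a)^2}{|w_a|^2|z_a|^2}$$
and the bracket in $\Phi$ is divisible by $\eta_0$.

Define $h(x)=\sum_{j\ge1}\chi_1(|y_j|^2/|x|^2)h_j(y_j)$ in case 1), with $h(0)=0$. Define $h(x)=\sum_{j\ge1}h_j(y_j)$ in case 2). In both cases $h$ is even, homogeneous of degree $p$, and smooth away from the origin. Let

$$
Q=L|x|^p+h,\qquad q=\Lambda Q,\qquad r=u^p. \tag{16}
$$

We have $\|\nabla^2h\|\le C_3|x|^{p-2}$ and $\nabla^2|x|^p\ge p|x|^{p-2}I$. So for $L>C_3$, the Hessian of $q$ is positive definite away from the origin. Then $q$ is $C^1$ and convex, and it is positive definite by Euler's identity. In case 1), the product and chain rules give a value of $C_3$ computable from $d$, $l$ and a bound on the $C^2$ norms of the $\varphi_j$.

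*Step 3: optimality.* We have $Q_0=L|\xi|^p$, $V_j=h_j$ for $j\ge1$, and $V_1=\Phi\cos\theta_0$. Thus (9), (10) and (12) hold. The angle $\theta_0$ at $\xi[w_a]$ exceeds the one at $\xi[z_a]$ by $\theta_a$, while $\Phi$ takes the same value at both points. Hence (8) gives (11).

Since $H(x,\cdot)$ is convex, it suffices by Lemma 3.1 to show that
$$\partial_vH(x,0)=r'(Kx)+\sum_t\sum_{e\in t}\lambda_e\,\zeta_e\cdot\nabla Q_{j_e}(T_e\xi_t)$$
vanishes. The two terms of a test (T1) cancel. A test (T2) contributes the derivative of a valid identity. Test (T4) cancels $r'(Kx)$ by (12).

For (T3), consider a point $(\sigma,\dots,\sigma,z)$ with $\sigma$ real and all coordinates nonzero. In the direction $(\mathrm ic_e,0)$, every modulus has derivative zero and $\Theta$ has derivative $2c_e/\sigma$. The test therefore contributes
$$\frac{2\Phi}{\sigma}\operatorname{Re}\Big[\mathrm ie^{\mathrm i\theta_0}\sum_e\mu_e\Big(c_{e0}+\sum_{a\ge1}c_{ea}\mathsf D_a\Big)\varphi_{j_e}\Big],$$
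which is zero by (7). By continuity, its contribution is zero on the whole range of $\Pi$. ∎

In summary, any rationalizing pair yields a continuous solution of the torus system, and any smooth solution yields a strongly convex rationalizing pair.

## 4 Undecidability and Uncomputability for Problem (IOC)

We use the Davis–Putnam–Robinson–Matiyasevich theorem [11]. It states that every r.e. set $S\subset\mathbb Z^{d_0}$ is *represented* by an integer polynomial $G$ in some number $d>d_0$ of variables:
$$S=\{k:\ G(k,k')=0\text{ for some }k'\in\mathbb N^{d-d_0}\}.$$
There is also such a representation with $k'$ ranging over integers. In particular, no algorithm decides whether an integer polynomial has a zero in $\mathbb N^d$.

An equation built from the operators $\mathsf D_a$, multiplication by $e^{\mathrm i\theta_a}$, rational linear combinations and the constant $1$ can be written as a torus system. One introduces a new unknown for each intermediate expression. We do this without further comment, using weights equal to one unless stated otherwise. Smooth solutions remain smooth, and trigonometric polynomials remain trigonometric polynomials.

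The next lemma is a Fourier version of the device in [4].

**Lemma 4.1.** Let $0\le d_0<d$, let $G$ represent $S\subset\mathbb Z^{d_0}$, and let $g$ be a continuous function of $\theta_1,\dots,\theta_{d_0}$. If

$$
\prod_{a>d_0}(2-e^{\mathrm i\theta_a})\;G(\mathsf D)\psi=g \tag{17}
$$

has a solution, then $\hat g$ vanishes on $S$. Conversely, if $g$ is smooth and $\hat g$ vanishes on $S$, then (17) has a smooth solution.

*Proof.* Since $(2-e^{\mathrm i\theta})^{-1}=\sum_{k\ge0}2^{-k-1}e^{\mathrm ik\theta}$, equation (17) says that
$$G(k,k')\hat\psi(k,k')=\hat g(k)\prod_a2^{-k'_a-1}\qquad(k'\in\mathbb N^{d-d_0}),$$
with right side zero for all other $k'$. This proves the first assertion.

For the converse, divide by $G$ wherever the right side is nonzero, and set $\hat\psi=0$ elsewhere. Nonzero values of $G$ have modulus at least one, so $\hat\psi$ decreases rapidly. ∎

### 4.1 Deciding Whether a Gain Is Optimal

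A set $S$ of positive integers is $\Sigma_2$ if
$$S=\{k_1:\ (k_1,k_2)\notin S'\text{ for some }k_2\in\mathbb Z\}$$
for an r.e. set $S'\subset\mathbb Z^2$. This class strictly contains the r.e. sets [17].

**Theorem 4.1 (Prescribed intensities).** Let $S$ be a $\Sigma_2$ set of positive integers. There is a single-input two-jump system with fixed rational $M_e,f_e,K$, in which one mark has intensity $\nu>0$ and all others have intensity one, with the following properties.

1) If $\nu\in S$, then $(q,u^2)$ rationalizes $K$ for some norm cost $q$.

2) If $\nu\in(0,\infty)\setminus S$, then no cost pair rationalizes $K$.

If $S$ is r.e., the system can be chosen so that, for each $\nu\in S$, a convex polynomial pair $(q,u^p)$ as in Proposition 3.2 also rationalizes $K$.

*Proof.* Consider the equations

$$
\mathsf D_1g-\nu g=0,\qquad g-1=\sum_{a=1}^d(1-e^{\mathrm i\theta_a})\psi_a, \tag{18}
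$$

where $-\nu g$ is the term $-g$ with weight $\nu$. In any solution $g(0)=1$, so $g$ has a nonzero Fourier coefficient. Its frequency $k$ must satisfy $k_1=\nu$.

Conversely, if $k\in\mathbb Z^d$ and $k_1=\nu$, then $g=e^{\mathrm ik\cdot\theta}$ solves (18) with trigonometric polynomials $\psi_a$. Indeed, a Laurent polynomial in $X_1,\dots,X_d$ that vanishes at $(1,\dots,1)$ lies in the ideal generated by the $1-X_a$.

Let $G$ represent $S'$. Add to (18) the equations $\mathsf D_ag=0$ for $a>2$, and equation (17) with $d_0=2$. By Lemma 4.1, solvability implies that $\nu$ is an integer and $(\nu,k_2)\notin S'$ for some $k_2$. Thus $\nu\in S$. Conversely, such a $k_2$ gives a smooth solution with $g=e^{\mathrm i(\nu\theta_1+k_2\theta_2)}$. Propositions 3.1 and 3.2 prove 1) and 2).

If $S$ is r.e., let $G$ represent $S$ with integer auxiliary variables, and add to (18) only the equation $G(\mathsf D)g=0$. Solvability then requires a zero $k\in\mathbb Z^d$ of $G$ with $k_1=\nu$. Such a zero gives a solution in trigonometric polynomials. The same two propositions complete the proof. ∎

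For example, there is a linear feedback that is optimal exactly when a certain jump intensity is a prime number.

**Corollary 4.1 (Undecidability).** Consider rational single-input two-jump systems.

1) Let a class of cost pairs contain all pairs $(q,u^2)$ with $q$ a norm cost. No algorithm decides whether a member of the class rationalizes $K$. Nor does any algorithm produce, on every input, an infinite sequence of answers that is eventually correct.

2) No algorithm decides whether a polynomial cost pair rationalizes $K$, with or without a convexity requirement.

3) When a polynomial pair rationalizes $K$, its least possible degree has no upper bound given by a total computable function of the data.

*Proof.* A set that admits a computable, eventually correct sequence of answers has a $\Sigma_2$ complement [17]. For 1), apply Theorem 4.1 to a $\Sigma_2$ set whose complement is not $\Sigma_2$. For 2), apply it to an undecidable r.e. set.

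For a fixed degree, the existence of nonnegative polynomials $q$ and $r\not\equiv0$ that vanish at zero and satisfy (6) is a first-order sentence over the reals. It is decidable [19]. A computable degree bound would therefore contradict 2). ∎

The obstruction persists if exact equivalence is relaxed to arbitrarily accurate imitation.

**Theorem 4.2 (Approximate imitation).** No algorithm, given a rational single-input two-jump system satisfying one of the following alternatives, determines which one holds.

1) The pair $(q,u^2)$ rationalizes $K$ for some norm cost $q$.

2) There is a $\delta>0$, depending on the system, with the following property. For every $R>0$ and every convex $q\ge0$ that is positively homogeneous of degree two, the optimal feedback $u^*$ of $(q,Ru^2)$ satisfies $\sup_{|x|=1}|u^*(x)-Kx|\ge\delta$.

*Proof.* Given an integer polynomial $G$, take the torus system (17) with $d_0=0$ and $g=1$. It is solvable exactly when $G$ has no zero in $\mathbb N^d$. In that case, the solution in Lemma 4.1 satisfies $|\hat\psi(k)|\le2^{-\sum_a|k_a|}$. This gives computable bounds on the $C^2$ norms of all the unknowns. We can therefore compute from $G$ an integer $L$ that works in (16) whenever a solution exists.

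Add the identities

$$
Q_j(\sigma b)=L\,V_1(\sigma\mathbf 1),\qquad\sigma=\operatorname{Re}w_0, \tag{19}
$$

for all $j$ and $b$, together with their tests (T2). The cost (16) satisfies (19), since each $h_j$ vanishes on the coordinate axes. Hence 1) holds if $G$ has no zero.

Suppose that $G$ has a zero and that 2) fails. Then some pairs $(q_i,R_iu^2)$ have optimal feedbacks converging to $K$ on the unit sphere, and hence pointwise by homogeneity. Scale each pair so that
$$R_i+\max_{x\in Z,\,|x|=1}q_i(x)=1.$$
Locally uniformly bounded convex functions are locally equi-Lipschitz. Along a subsequence, $R_i\to R$ and $q_i\to q$ locally uniformly on $Z$. Extend $q$ to $\mathbb R^n$ by orthogonal projection onto $Z$. Since $H$ involves only $q|_Z$, the limit pair satisfies (6), and it has the same normalization.

The torus system is unsolvable, so Proposition 3.1 forces $R=0$. By (12) and (19), $q$ vanishes on every coordinate axis of $Z$. Being convex and nonnegative, it vanishes on $Z$. This contradicts the normalization.

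Thus 2) holds if $G$ has a zero. An algorithm distinguishing the alternatives would solve Hilbert's tenth problem. ∎

### 4.2 Recovering the Cost of an Optimal Expert

In IRL, the expert is assumed to be optimal and the task is to find an equivalent cost. The next theorem shows that this task can be impossible for one fixed expert.

**Theorem 4.3 (Uncomputable costs).** There is a rational single-input two-jump system, with all intensities equal to one, that has the following properties.

1) The pair $(q,u^2)$ rationalizes $K$ for some norm cost $q$.

2) For every fixed control penalty $r$, no algorithm returns, on each input $i\in\mathbb N$, a rational polynomial $\tilde q_i$ such that
$$\sup_{|x|\le i}|\tilde q_i(x)-q_i(x)|\le2^{-i}$$
for some $q_i$ with $(q_i,r)$ rationalizing $K$. The function $q_i$ is allowed to depend on $i$.

In particular, no rationalizing pair has a computable state cost.

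*Proof.* Choose disjoint r.e. sets $S_0,S_1\subset\mathbb N$ such that no decidable set contains $S_1$ and misses $S_0$ [17]. Let $G_0$ and $G_1$ represent them in the same number of variables. Take unknowns $g_0,g_1$ with
$$\mathsf D_ag_0=\mathsf D_ag_1=0\quad(a>1),\qquad(2-e^{\mathrm i\theta_1})(g_0+g_1)=1.$$
Impose (17) with $d_0=1$ for both $(G_0,g_0)$ and $(G_1,g_1)$, using separate unknowns $\psi$.

By Lemma 4.1, the functions
$$g_0=\sum_{k\in S_1}2^{-k-1}e^{\mathrm ik\theta_1},\qquad g_1=\sum_{k\in\mathbb N\setminus S_1}2^{-k-1}e^{\mathrm ik\theta_1}$$
extend to a smooth solution. Proposition 3.2 gives 1).

In every solution, $\hat g_0$ vanishes on $S_0$, $\hat g_1$ vanishes on $S_1$, and $\hat g_0(k)+\hat g_1(k)=2^{-k-1}$ for $k\in\mathbb N$. Hence

$$
\hat g_0(k)=0\quad(k\in S_0),\qquad\hat g_0(k)=2^{-k-1}\quad(k\in S_1). \tag{20}
$$

Suppose that an algorithm as in 2) exists. By Proposition 3.1, $r$ is continuous. Fix rational numbers $\sigma$ and $\varrho$ with $0<\varrho\le r(\sigma)$. Let $j$ be the index of the unknown $g_0$, and define

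$$
\ell_k(q)=\frac{2}{\Lambda(2\pi)^{d+1}}\int_{[0,2\pi]^{d+1}}q\big(\iota_j(\sigma e^{\mathrm i\Theta/2},\sigma,\dots,\sigma)\big)\cos(\theta_0+k\theta_1)\,d\Theta .
$$

If $(q,r)$ rationalizes $K$, then $\ell_k(q)=r(\sigma)\operatorname{Re}\hat g_0(k)$ for the solution (13). By (20), this number is zero for $k\in S_0$ and at least $\varrho2^{-k-1}$ for $k\in S_1$.

For $i\ge|\sigma|\sqrt{2d+2}$, we have $|\ell_k(\tilde q_i)-\ell_k(q_i)|\le2^{1-i}$. Moreover, $\ell_k(\tilde q_i)$ can be computed to any accuracy. Given $k$, we can therefore choose $i$ and compute a rational number within $\varrho2^{-k-3}$ of $\ell_k(q_i)$. Accept $k$ if this number exceeds $\varrho2^{-k-2}$. The accepted set is decidable, contains $S_1$ and misses $S_0$, a contradiction.

Finally, a computable function on $\mathbb R^n$ can be effectively approximated by rational polynomials, uniformly on balls [16]. So 2) implies the last assertion. ∎

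## 5 An Illustrative Example

The gap between quadratic costs and norm costs already appears in a small system. Let $n=3$, and let $e_1,e_2$ be the first two unit vectors. Four marks of intensity one send $x$ to
$$(x_3-u)e_1,\qquad(x_3-u)e_2,\qquad u(e_1+e_2),\qquad u(e_1-e_2),$$
and the state is constant between jumps. With any gain $K=(0,0,\kappa)$, this is a two-jump system for $Z=\operatorname{span}(e_1,e_2)$.

For a norm cost $q$ and $r=Ru^2$, the optimal action minimizes $Ru^2+\alpha(x_3-u)^2+\beta u^2$, where
$$\alpha=\frac{q(e_1)+q(e_2)}4,\qquad\beta=\frac{q(e_1+e_2)+q(e_1-e_2)}4.$$
The optimal feedback is therefore linear, with
$$\kappa=\frac{\alpha}{R+\alpha+\beta}.$$
For quadratic $q$, the parallelogram law gives $\beta=2\alpha$. Thus $\kappa<1/3$ for all positive definite weights.

Now take $R=1$ and the norm cost
$$q(x)=\frac{40}{29-20\sqrt2}\Big(\sqrt{x_1^4+x_2^4+x_3^4}+\frac{|x|^2}{10}\Big).$$
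Then $3\alpha-2\beta=2$, so $\kappa=2/5$. This expert is linear, stabilizing and optimal. Nevertheless, every learner that optimizes a quadratic cost $x^\top Nx+Ru^2$ has gain error greater than $1/15$, however much data it collects.

## 6 Conclusion

For the costs of Theorem 2.1, Kalman's inverse problem with uncontrolled noise reduces to the quadratic problem. Controlled Poisson jumps can instead impose arbitrary torus systems on the cost. As a result, optimality of a linear feedback is undecidable, and an optimal expert may have no computable equivalent cost. These conclusions hold with one input and a fully known model. A general exact method must therefore restrict the jumps or the costs, for instance to polynomials of a prescribed degree. Strong convexity and a Lipschitz gradient are not sufficient restrictions.

Our constructions use singular jump maps, and we have not tried to minimize their dimension. The cases of invertible jumps and of control-dependent Brownian noise without jumps are not settled here.

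## References

[1] A. Adler, Some recursively unsolvable problems in analysis, *Proc. Amer. Math. Soc.* 22 (1969).

[2] V. D. Blondel and J. N. Tsitsiklis, A survey of computational complexity results in systems and control, *Automatica* 36 (2000).

[3] S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*, SIAM, 1994.

[4] J. Denef and L. Lipshitz, Power series solutions of algebraic differential equations, *Math. Ann.* 267 (1984).

[5] K. Ding, J. Wen, J. Xiong and X. Zhang, Stochastic Riccati equations with jumps for indefinite linear-quadratic control: a stochastic value-flow approach, arXiv:2605.13204.

[6] K. D. Do, Inverse optimal control of stochastic systems driven by Lévy processes, *Automatica* 107 (2019).

[7] W. Du, N. Li, X. Li and Z. Q. Xu, Inverse optimal control for linear quadratic problem with Poisson jumps: model-free inverse reinforcement learning approaches, arXiv:2607.03169.

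[8] P. Jordan and J. von Neumann, On inner products in linear, metric spaces, *Ann. of Math.* 36 (1935). (The parallelogram characterization used in Sections 2 and 5.)

[9] D. Applebaum, *Lévy Processes and Stochastic Calculus*, 2nd ed., Cambridge University Press, 2009. (Itô's formula and the compensation formula used in Sections 2 and 3.)

[10] R. E. Kalman, When is a linear control system optimal?, *J. Basic Engineering* 86 (1964).

[11] Yu. V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, 1993.

[12] P. J. Moylan and B. D. O. Anderson, Nonlinear regulator theory and an inverse optimal control problem, *IEEE Trans. Automat. Control* 18 (1973).

[13] A. Y. Ng and S. Russell, Algorithms for inverse reinforcement learning, *Proc. ICML*, 2000.

[14] D. C. Nguyen and P. N. Dao, Data-driven inverse reinforcement learning of linear systems with model uncertainty: a convex optimization view, arXiv:2605.09164.

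[15] E. Pauwels, D. Henrion and J.-B. Lasserre, Linear conic optimization for inverse optimal control, *SIAM J. Control Optim.* 54 (2016).

[16] M. B. Pour-El and J. I. Richards, *Computability in Analysis and Physics*, Springer, 1989.

[17] R. I. Soare, *Recursively Enumerable Sets and Degrees*, Springer, 1987.

[18] Z. Sun and G. Jia, Inverse reinforcement learning by expert imitation for the stochastic linear-quadratic optimal control problem, arXiv:2405.17085.

[19] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, 1951.

[20] J. C. Willems, Least squares stationary optimal control and the algebraic Riccati equation, *IEEE Trans. Automat. Control* 16 (1971).
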